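# THE PRICE OF DEBIASING THE MULTIPLIER UPDATE UNDER MANY STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sampled multiplier update of augmented Lagrangian (AL) schemes for convex programs with $m$ expectation-valued inequality constraints, whose samples have known variance bounds $\nu_1^2\ge\dots\ge\nu_m^2$. A mini-batch of size $M$ leaves a bias of order $M^{-1/2}$. We determine the smallest worst-case mean-square error of any update that draws $M$ fresh samples on average and reduces this bias by a factor $e^{-L}$. For $M$ and $L$ above an absolute constant, it equals $\frac LM\sum_j\nu_j^2\log(1+\min\{j,L\})$ up to absolute constant factors. Thus the factor $L^2$ paid by multilevel Monte Carlo can be lowered to $L\log L$. Any further gain requires a data-dependent sample size and a variance concentrated on few constraints. For conic constraints no gain is possible in general: a single cone in $\mathbb R^3$ forces the factor $L^2$.

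## 1 INTRODUCTION

Consider the stochastic convex program

$$\min_{\mathbf x\in\mathcal X}\ \{\,f(\mathbf x)\mid g(\mathbf x)\triangleq\mathbb E[\tilde g(\mathbf x,\boldsymbol\xi)]\le0\,\},\tag{SCP}$$

where $\mathcal X$ is convex and compact, and $f$ and the $m$ components of $\tilde g(\cdot,\xi)$ are convex. The VR-AL scheme of Zhang and Shanbhag (2024) alternates inexact minimization of a smoothed AL function $\mathcal L_\rho$ with the update

$$\lambda_{k+1}=\lambda_k+\rho\big(\nabla_\lambda\mathcal L_\rho(\mathbf x_{k+1},\lambda_k)+w_k\big)=\rho\Big(\Pi_+\big(\tfrac{\lambda_k}{\rho}+g(\mathbf x_{k+1})\big)+w_k\Big).\tag{1}$$

Here $\Pi_+$ is the projection onto $\mathbb R^m_+$ and $w_k$ is the sampling error. We suppress the smoothing parameter, so $g$ may equally denote the smoothed constraint.

With a mini-batch of size $M_k$, their Lemma 6 bounds the mean square of $w_k$ by $\mathcal O(1/M_k)$. However, the projection makes $w_k$ biased. Their analysis accordingly charges $M_k^{-1/2}$ per iteration, and their Assumption 5 asks that these charges be summable. The same projection appears in $\nabla_{\mathbf x}\mathcal L_\rho$, so it also biases stochastic gradients of the AL subproblem. We ask how far this bias can be reduced, and at what price.

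### 1.1 Prior Research

(a) **Bias in AL schemes.** Liu et al. (2026) compute the mini-batch bias, which has order $M^{-1/2}$ at a weakly active constraint with Gaussian noise. They show that sampling bias can stabilize a point that violates the KKT conditions, and they remedy this by tracking $g$ across iterations.

(b) **Debiasing.** Multilevel Monte Carlo (Giles 2008) and its randomized forms (Rhee and Glynn 2015; Blanchet and Glynn 2015) reduce bias through a telescoping sum. For a Lipschitz function of a mean, lowering the bias by $e^{-L}$ in this way multiplies the mean-square error by $\mathcal O(L^2)$ at equal expected cost. Asi et al. (2021, Theorem 1) obtain this factor for minimizers and proximal points. It is the best guarantee we know for (1) under variance bounds alone. Better guarantees assume a smooth function (Chopin et al. 2024), or a random mean that is rarely near the singularity (Giles and Goda 2019; Giles and Haji-Ali 2019). Neither assumption holds at a weakly active constraint. Our upper bound borrows the randomized telescoping sum, the early stopping of Wald (1945), and the idea of spending more samples near the singularity from Giles and Haji-Ali (2019).

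(c) **Lower bounds.** Hirano and Porter (2012) rule out unbiased estimation of nondifferentiable functionals from samples of fixed size. Cai and Low (2011) treat the absolute value of Gaussian means, and Derumigny and Schmidt-Hieber (2023) develop general bias–variance inequalities. Like the sequential information inequality of Wolfowitz (1947), our proofs apply Cauchy–Schwarz to a stopped likelihood ratio. The new difficulty is that many scales and many constraints share one stopping time.

**Gap:** The optimal trade-off among bias, variance and sample size in the update (1) is unknown.

### 1.2 Contributions and Organization

Let constraint $j$ have a known variance bound $\nu_j^2$, ordered decreasingly, and put $\nu^2=\sum_j\nu_j^2$. Consider updates that draw at most $M$ fresh samples on average and have bias at most $e^{-L}\nu/\sqrt M$. For $M$ and $L$ above an absolute constant, we prove that the optimal worst-case mean-square error has the following order.

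| Setting | Optimal mean-square error | Result |
|---|---|---|
| Inequality constraints, any stopping rule | $\frac LM\sum_j\nu_j^2\log(1+\min\{j,L\})$ | Theorem 7(a) |
| Inequality constraints, sample size drawn in advance | $\nu^2L\log L/M$ | Theorem 7(b) |
| Worst closed convex cone, total variance at most $\nu^2$ | $\nu^2L^2/M$ | Theorem 10 |

The first row shows that the constraints interact. The projection acts coordinatewise and each sample reports on every constraint, so one might expect $m$ constraints to be no harder, per constraint, than one. In fact they compete for the stopping rule. With equal variances the price is $L\log(1+\min\{m,L\})$, even when the noises are independent and Gaussian.

For a fixed number of constraints, the bias and the mean square of $w_k$ can both be made summable exactly when $\sum_k(\log M_k)/M_k<\infty$ (Corollary 8). The mini-batch update needs $\sum_kM_k^{-1/2}<\infty$. All these statements concern the update itself; they are not lower bounds on the complexity of solving (SCP).

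Section 2 constructs the update, Section 3 proves the lower bounds, and Section 4 concludes.

## 2 A DEBIASED MULTIPLIER UPDATE

Fix $\mathbf x$, $\lambda$ and $\rho$. A call to the zeroth-order oracle yields $X=\lambda/\rho+\tilde g(\mathbf x,\boldsymbol\xi)$, with mean $\mu$. We write $\mu_j^+=\max\{\mu_j,0\}$. The following is Assumption 5(i) of Zhang and Shanbhag (2024), with the bounds taken as known.

**Assumption 1** The calls return independent copies of $X$, and $\operatorname{Var}(X_j)\le\nu_j^2$ for known numbers $\nu_1\ge\dots\ge\nu_m>0$.

**Definition 1** An *update* makes $T\ge1$ calls and outputs $Y\in\mathbb R^m$. Here $T$ is a stopping time of the samples and an independent random seed. The error is $w=Y-\Pi_+(\mu)$. The update is *preassigned* if $T$ depends only on the seed. It is an *$(M,b)$-update* if $\mathbb E T\le M$ and $\|\mathbb Ew\|\le b$ for every law allowed by Assumption 1.

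Let $V(M,b)$ be the infimum, over $(M,b)$-updates, of the worst-case value of $\mathbb E\|w\|^2$. Let $V_{\rm pre}(M,b)$ be the same infimum over preassigned updates. Throughout,

$$L\triangleq\log\frac{\nu}{b\sqrt M}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Our update writes $\mu_j^+=\mu_j\mathbf 1\{\mu_j>0\}$ and refines a guess of the indicator at successively finer scales. The guess is hard to switch on, so it changes only $\mathcal O(1)$ times on average, even when $\mu_j=0$.

Given integers $n\ge1$ and $N\ge4$, define for $0\le\ell\le N$

$$H=\lceil\log_2N\rceil,\quad \kappa_j=\min\{H,\lceil\log_2(1+j)\rceil\},\quad n_{j\ell}=4^\ell n\lceil H/\kappa_j\rceil,\quad s_{j\ell}=\nu_j/\sqrt{n_{j\ell}}.$$

At level $\ell$, all constraints read one fresh stream of samples. Constraint $j$ cuts the stream into blocks of length $n_{j\ell}$. It calls a block *high* if the average of $X_j$ over that block exceeds $8s_{j\ell}$.

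> **Debiased multiplier update (DMU).**
>
> [1] Let $Y^0$ be $\Pi_+$ of the average of $n$ samples. Set $I_{j,-1}=1$ for all $j$.
>
> [2] Draw $J=0$ with probability $q_0=1/(2H)$, $J=\ell$ with probability $q_\ell=4^{-\ell}/(HN)$ for $1\le\ell\le N$, and $J=-1$ otherwise.
>
> [3] For $\ell=0,\dots,J$, each constraint $j$ records the average $A_{j\ell}$ of its first block, and then runs one test on its subsequent blocks. The level ends when all tests have ended.
>
> - *Short test*, if $I_{j,\ell-1}=1$. Read two blocks. Set $I_{j\ell}=1$ if at least one is high, and $I_{j\ell}=0$ otherwise.
> - *Long test*, if $I_{j,\ell-1}=0$. Read up to $H$ blocks. Stop with $I_{j\ell}=0$ as soon as the high blocks are not a strict majority of those read. If this never happens, set $I_{j\ell}=1$.
>
> [4] Put $\Delta_{j0}=A_{j0}I_{j0}-Y_j^0$, and $\Delta_{j\ell}=A_{j\ell}(I_{j\ell}-I_{j,\ell-1})$ for $\ell\ge1$. Output $Y_j=Y^0_j+\Delta_{jJ}/q_J$ if $J\ge0$, and $Y=Y^0$ otherwise.

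For the analysis, imagine that all levels are run on independent streams, independently of $J$. Fix $j$ and drop it from the notation. Put $z_\ell=\mu/s_\ell$, so that $z_{\ell+1}=2z_\ell$. Call level $\ell$ *low* if $z_\ell\le4$, *large* if $z_\ell\ge12$, and *critical* otherwise. At most two levels are critical. Let $e_\ell=\mathbb P(I_\ell\ne\mathbf 1\{z_\ell>4\})$.

**Lemma 2** Under Assumption 1, the following hold.

(i) $\sum_{\ell=0}^N(1+z_\ell^2)e_\ell\le C$.

(ii) At a low level, a long test reads more than $i$ blocks with probability at most $2^{-i}$.

(iii) The expected number of long tests at levels that are not low is at most $5$.

*Proof.* At a noncritical level put $\pi_\ell=(z_\ell-8)^{-2}$. Then $\pi_\ell\le1/16$ and $(1+z_\ell^2)\pi_\ell\le10$. By Chebyshev's inequality, $\pi_\ell$ bounds the probability of a high block at a low level. It also bounds the probability of a block that is not high at a large level.

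At a low level, the high blocks are a strict majority of $i$ blocks with probability at most $(4\pi_\ell)^{i/2}\le2^{-i}$. This proves (ii). Taking $i=H\ge2$, the long test returns $1$ with probability at most $16\pi_\ell2^{-H}\le16\pi_\ell/N$. The short test returns $1$ with probability at most $2\pi_\ell$.

At a large level, the short test returns $0$ with probability at most $\pi_\ell^2$. For the long test, consider a simple random walk started at $0$ that steps down with probability $\pi'\le\pi_\ell$. By the gambler's ruin formula, it fails to stay positive with probability $\pi'+(1-\pi')\frac{\pi'}{1-\pi'}\le2\pi_\ell$.

The predecessor of a low level is low, and the predecessor of a large level is not low. Hence, with $e_{-1}=1$, every noncritical level satisfies

$$e_\ell\le\pi_\ell(2e_{\ell-1}+\gamma_\ell),\tag{2}$$

where $\gamma_\ell=16/N$ at low levels and $\gamma_\ell=\pi_\ell\le9/z_\ell^2$ at large levels. Note that $\sum\gamma_\ell\le21$.

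Summing (2) shows that $\Sigma=\sum_{\ell\ge0}e_\ell$ obeys $\Sigma\le2+(1+\Sigma)/8+21/16$, so $\Sigma\le4$. Now multiply (2) by $1+z_\ell^2$ and sum again. Each critical level adds at most $145$, and (i) follows.

At each level that is not low, except the first such level, the long test is run with probability $e_{\ell-1}$. This gives (iii). $\square$

**Proposition 3 (Upper bound)** Under Assumption 1, (DMU) satisfies

$$\mathbb ET\le Cn,\qquad\|\mathbb Ew\|\le\frac{C\nu2^{-N}}{\sqrt n},\qquad\mathbb E\|w\|^2\le\frac{CN}{n}\sum_j\kappa_j\nu_j^2.$$

The same bounds hold if every $\kappa_j$ is replaced by $H$, and the update can then be made preassigned.

*Proof.* *Bias.* Fix $j$. The average $A_\ell$ is independent of $(I_{\ell-1},I_\ell)$, so the sum telescopes and $\mathbb EY_j=\mu\,\mathbb P(I_N=1)$. Moreover,

$$\mathbb E(\mu I_\ell-\mu^+)^2\le Cs_\ell^2.\tag{3}$$

Indeed, the left side is at most $16s_\ell^2$ if $0<z_\ell\le4$. Otherwise it equals $s_\ell^2z_\ell^2e_\ell$, and Lemma 2(i) applies. Taking $\ell=N$ gives $|\mathbb Ew_j|\le C\nu_j2^{-N}/\sqrt n$.

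*Mean square.* For $\ell\ge1$ we have $\mathbb E\Delta_\ell^2\le s_\ell^2(1+z_\ell^2)\,\mathbb P(I_\ell\ne I_{\ell-1})$ and

$$\mathbb P(I_\ell\ne I_{\ell-1})\le e_\ell+e_{\ell-1}+\mathbf 1\{z_{\ell-1}\le4<z_\ell\}.$$

The indicator is nonzero at most once, and then $z_\ell\le8$. Since $1+z_\ell^2\le4(1+z_{\ell-1}^2)$, Lemma 2(i) yields

$$\sum_{\ell=1}^N\frac{\mathbb E\Delta_\ell^2}{q_\ell}\le CHNs_0^2\le\frac{CN\kappa_j\nu_j^2}{n}.$$

Next, $\mathbb E(Y_j^0-\mu^+)^2\le\nu_j^2/n$. Together with (3) for $\ell=0$, this gives $\mathbb E\Delta_0^2/q_0\le CH\nu_j^2/n\le CN\nu_j^2/n$. The claim follows from $\mathbb Ew_j^2\le2\nu_j^2/n+2\sum_\ell\mathbb E\Delta_\ell^2/q_\ell$.

*Cost.* Let $D_\ell$ be the number of samples read at level $\ell$, in units of $2\cdot4^\ell nH$. A block of constraint $j$ has at most $1/\kappa_j$ units. Let $h_{j\ell}\le H$ be the number of blocks in its long test, with $h_{j\ell}=0$ if none is run. Then $D_0\le3$ and

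$$D_\ell\le3+\max_j\frac{h_{j\ell}}{\kappa_j}\le5+\sum_{j:\,\kappa_j<H/2}(h_{j\ell}-2\kappa_j)^+.$$

The last sum has at most $\sqrt{2N}$ terms, each with $2^{\kappa_j}\ge1+j$. At a level that is low for $j$, Lemma 2(ii) bounds the expectation of term $j$ by $2\cdot4^{-\kappa_j}\le2(1+j)^{-2}$. By Lemma 2(iii), all other levels together contribute at most $5H$ for that $j$. Hence

$$\sum_{\ell=0}^N\mathbb ED_\ell\le7(N+1)+5H\sqrt{2N}\le CN.$$

Since $\mathbb P(J\ge\ell)\le2q_\ell$, we obtain $\mathbb ET\le n+6n+\frac{4n}N\sum_{\ell\ge1}\mathbb ED_\ell\le Cn$.

Finally, suppose every $\kappa_j$ equals $H$. The bias and mean-square arguments are unchanged. Level $\ell$ needs at most $(H+1)4^\ell n$ samples. Drawing exactly that many makes $T$ a function of $J$, with $\mathbb ET\le Cn$. $\square$

## 3 LOWER BOUNDS ON THE PRICE OF DEBIASING

The hard instances have $f=0$, $\tilde g(\mathbf x,\xi)=\xi-\mathbf x$ and Gaussian $\boldsymbol\xi$, and the update is taken at $\mathbf x=\lambda=0$. The set $\mathcal X$ is a fixed box, large enough for Slater's condition. These data are affine, so they are their own smoothings. A zeroth-order call at any point reveals exactly $\xi$, and a first-order call reveals nothing. The lower bounds therefore also hold for updates that query other points or use gradients.

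### 3.1 Preliminary Results

After rescaling, the samples are $X_i=\mu+B_i-B_{i-1}$, where $B$ is a standard Brownian motion. We give $\mu$ a finitely supported prior, independent of $B$ and the seed. Let $\mathcal F_i$ be generated by the seed and $X_1,\dots,X_i$. Martingales refer to the larger filtration generated by $\mu$, the seed and $B$ up to time $t$. The time $T$ is a stopping time for both.

For a coordinate $j$ and $h>0$, define the martingale

$$\Lambda_t^{j,h}=\cosh(hB^j_t)\,e^{-h^2t/2}.$$

It is the average of the likelihood ratios for shifting coordinate $j$ by $\pm h$. Let $\mathbf e_j$ be the $j$th unit vector. If $W$ is bounded and $\mathcal F_T$-measurable, and $T$ is almost surely finite under the three means involved, then

$$\tfrac12\big(\mathbb E_{\mu^0+h\mathbf e_j}W+\mathbb E_{\mu^0-h\mathbf e_j}W\big)=\mathbb E_{\mu^0}\big[W\Lambda_T^{j,h}\big].\tag{4}$$

This follows by changing measure on each event $\{T=i\}$. It also holds with a fixed integer in place of $T$.

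We use the Burkholder–Davis–Gundy inequality in the form $\mathbb E\sup_{t\le\tau}|B^j_t|^4\le C\,\mathbb E\tau^2$, valid for every stopping time $\tau$ (Revuz and Yor 1999, Chapter IV, Section 4).

**Lemma 4** If $\kappa\ge1$ and $\tau\le\kappa/h^2$ is a stopping time, then $\mathbb E(\Lambda^{j,h}_\tau-1)^2\le Ce^\kappa h^4\,\mathbb E\tau^2$.

*Proof.* Drop the superscripts. Put $B^*=\sup_{t\le\tau}|B_t|$ and $\sigma=\tau\wedge\inf\{t:|hB_t|\ge1\}$. Since $d\Lambda_t=h\sinh(hB_t)e^{-h^2t/2}dB_t$, Itô's isometry and Cauchy–Schwarz give

$$\mathbb E(\Lambda_\sigma-1)^2\le2h^4\,\mathbb E[\tau(B^*)^2]\le Ch^4\,\mathbb E\tau^2.$$

Also, $\mathbb P(\sigma<\tau)\le h^4\,\mathbb E(B^*)^4\le Ch^4\,\mathbb E\tau^2$.

The process $\Lambda$ is the average of two exponential martingales, each at most $e$ at time $\sigma$. Given the past at $\sigma$, each has second moment at most $e^{2+\kappa}$ at time $\kappa/h^2$, and hence at time $\tau$. Therefore $\mathbb E(\Lambda_\tau-\Lambda_\sigma)^2\le e^{2+\kappa}\,\mathbb P(\sigma<\tau)$. Adding the two orthogonal increments proves the claim. $\square$

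For $\ell\in\mathbb Z$ and a given $\kappa\ge1$, put $h_\ell=4^{-\ell}$ and $t_\ell=\kappa/h_\ell^2$. Summing geometric series gives

$$\sum_{\ell\in\mathbb Z}\frac{(T\wedge t_\ell)^2}{t_\ell}\le3T,\qquad\sum_{\ell:\,t_\ell<T}\frac1{h_\ell}\le2\sqrt{T/\kappa}.\tag{5}$$

The next lemma controls all the scales that are too fine to be resolved by time $T$. Its constant does not depend on the number of scales.

**Lemma 5** Suppose finitely many random variables $U_\ell$ satisfy $|U_\ell|\le\mathbb E\big[|\Lambda_T^{j,h_\ell}-1|\,\big|\,\mathcal F_T\big]$. Then

$$\mathbb E\Big(\sum_\ell h_\ell^{-1}U_\ell\mathbf 1\{T\le t_\ell\}\Big)^2\le C\kappa e^\kappa\,\mathbb ET.$$

*Proof.* For $i\le\ell$, Jensen's inequality and Lemma 4 give

$$\mathbb E[U_\ell^2;T\le t_i]\le\mathbb E\big(\Lambda^{j,h_\ell}_{T\wedge t_i}-1\big)^2\le Ce^\kappa h_\ell^4\,\mathbb E(T\wedge t_i)^2.$$

Apply Cauchy–Schwarz with the weights $(T/t_\ell)^{1/2}$, whose sum over $t_\ell\ge T$ is at most $4/3$. Then use $T^{-1/2}\mathbf 1\{T\le t_\ell\}\le4\sum_{i\le\ell}t_i^{-1/2}\mathbf 1\{T\le t_i\}$. The left side of the claim is thus at most

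$$C\sum_\ell h_\ell^{-2}t_\ell^{1/2}\sum_{i\le\ell}t_i^{-1/2}\,\mathbb E[U_\ell^2;T\le t_i]\le Ce^\kappa\sum_{i\in\mathbb Z}t_i^{-1/2}\,\mathbb E(T\wedge t_i)^2\sum_{\ell\ge i}h_\ell^2t_\ell^{1/2}.$$

Since $h_\ell^2t_\ell^{1/2}=\kappa t_\ell^{-1/2}$, the inner sum is at most $2\kappa t_i^{-1/2}$. The first inequality in (5) completes the proof. $\square$

In the rest of this section, $M$ and $L$ exceed a sufficiently large absolute constant. We set

$$\mathcal I=\{\ell:\ b/\nu\le h_\ell\le1/\sqrt M\},\qquad N=|\mathcal I|\asymp L.$$

### 3.2 Inequality Constraints

Let the noises be independent Gaussians with variances $\nu_j^2$. Divide coordinate $j$ of the samples, the mean and the output by $\nu_j$. Under the prior, the rescaled means $\mu_j$ are independent, with

$$\mathbb P(\mu_j=0)=\tfrac12,\qquad\mathbb P(\mu_j=h_\ell)=\mathbb P(\mu_j=-h_\ell)=\tfrac1{4N}\quad(\ell\in\mathcal I).$$

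Define

$$u_{j\ell}=N\mathbf 1\{|\mu_j|=h_\ell\}-\mathbf 1\{\mu_j=0\},\qquad r_j=\sum_{\ell\in\mathcal I}\frac{u_{j\ell}}{h_\ell},\qquad R_j=\mathbb E[r_j\mid\mathcal F_T].$$

The variable $r_j$ measures the kink of $\mu_j^+$ at all $N$ scales. Direct calculation gives

$$\mathbb E[r_j\mu_j^+]=N/4,\qquad\mathbb Er_j^2\le2N\nu^2/b^2.\tag{6}$$

A nearly unbiased output must therefore correlate with $R_j$. The next lemma shows that a single stopping time cannot make $R_j$ large for many constraints at once.

**Lemma 6** Suppose $\mathbb ET\le M$. Let $S$ be a nonempty set of constraints, and let $\kappa\ge1$ satisfy $\kappa^2e^\kappa\le e\min\{|S|,N\}$. Then

$$\sum_{j\in S}\mathbb ER_j^2\le C|S|NM/\kappa.$$

For a preassigned update, the condition $\kappa^2e^\kappa\le eN$ suffices.

*Proof.* Write $\Lambda^{j\ell}=\Lambda^{j,h_\ell}$. Conditioning on the other means and applying (4) gives

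$$N\,\mathbb E[W\mathbf 1\{|\mu_j|=h_\ell\}]=\mathbb E[W\mathbf 1\{\mu_j=0\}\Lambda^{j\ell}_T].\tag{7}$$

Hence $U_{j\ell}\triangleq\mathbb E[u_{j\ell}\mid\mathcal F_T]$ equals $\mathbb E[\mathbf 1\{\mu_j=0\}(\Lambda_T^{j\ell}-1)\mid\mathcal F_T]$. With all sums restricted to $\ell\in\mathcal I$, split

$$R_j=\sum_{t_\ell\ge T}\frac{U_{j\ell}}{h_\ell}\;-\;\mathbb P(\mu_j=0\mid\mathcal F_T)\sum_{t_\ell<T}\frac1{h_\ell}\;+\;\mathbb E\Big[\sum_{t_\ell<T}\frac{N\mathbf 1\{|\mu_j|=h_\ell\}}{h_\ell}\,\Big|\,\mathcal F_T\Big].$$

By Lemma 5, the first term has second moment at most $C\kappa e^\kappa M\le CNM/\kappa$. By (5), the second has second moment at most $4M/\kappa$.

The events in the third term are disjoint. By Jensen's inequality, the second moments of the third terms, summed over $j\in S$, are at most

$$\frac N\kappa\sum_{\ell\in\mathcal I}t_\ell Q_\ell,\qquad\text{where }Q_\ell\triangleq N\sum_{j\in S}\mathbb P(|\mu_j|=h_\ell,\ T>t_\ell).$$

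In view of (5), it remains to show that

$$Q_\ell\le C|S|\,\mathbb E(T\wedge t_\ell)^2/t_\ell^2.\tag{8}$$

For a preassigned update, $Q_\ell=\frac12|S|\,\mathbb P(T>t_\ell)$, so (8) holds.

In general, the event $\{T>t_\ell\}$ is determined at time $\lfloor t_\ell\rfloor$. Identity (7) at that time, followed by the martingale property, gives

$$Q_\ell=\sum_{j\in S}\mathbb E\big[\mathbf 1\{\mu_j=0\}\Lambda^{j\ell}_{t_\ell};\,T>t_\ell\big]\le\mathbb E\big[|S|+Z;\,T>t_\ell\big],$$

where $Z=\sum_{j\in S}\mathbf 1\{\mu_j=0\}(\Lambda^{j\ell}_{T\wedge t_\ell}-1)$. The summands of $Z$ are stopped square-integrable martingales driven by independent Brownian motions, so they are orthogonal. Lemma 4 and $h_\ell^4=\kappa^2/t_\ell^2$ give

$$\mathbb EZ^2\le C|S|\kappa^2e^\kappa\,\frac{\mathbb E(T\wedge t_\ell)^2}{t_\ell^2}\le C|S|^2\,\frac{\mathbb E(T\wedge t_\ell)^2}{t_\ell^2}.$$

Since $Z\le|S|+Z^2/|S|$, we obtain $Q_\ell\le2|S|\,\mathbb P(T>t_\ell)+\mathbb EZ^2/|S|$. This implies (8). $\square$

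**Theorem 7 (Optimal trade-off)** There is an absolute constant $C_0$ such that the following hold under Assumption 1, for every $m$, every $\nu_1\ge\dots\ge\nu_m>0$, and all $M$ and $b>0$ with $M,L\ge C_0$.

$$\text{(a)}\quad V(M,b)\asymp\frac LM\sum_{j=1}^m\nu_j^2\log\big(1+\min\{j,L\}\big),\qquad\text{(b)}\quad V_{\rm pre}(M,b)\asymp\frac{\nu^2L\log L}{M}.$$

*Proof.* *Upper bounds.* Apply Proposition 3 with $\lceil2L\rceil$ in place of $N$ and with $n=\lfloor M/C\rfloor$. The bias is at most $C\nu4^{-L}/\sqrt M$, which is at most $b$ when $C_0$ is large. The mean-square bounds are those claimed.

*Lower bounds.* Take an $(M,b)$-update with finite worst-case mean-square error $V$. In the rescaled coordinates, put $\beta_j=\mathbb E\big(\mathbb E[Y_j\mid\mu]-\mu_j^+\big)^2$. Since $|\mu_j|\le1/\sqrt M$,

$$\sum_j\nu_j^2\beta_j\le b^2,\qquad\sum_j\nu_j^2\,\mathbb EY_j^2\le2V+2\nu^2/M.\tag{9}$$

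The output is $\mathcal F_T$-measurable, so $\mathbb E[r_jY_j]=\mathbb E[R_jY_j]$. Hence (6) and Cauchy–Schwarz give

$$N/4\le\big(\mathbb EY_j^2\;\mathbb ER_j^2\big)^{1/2}+(2N\beta_j)^{1/2}\nu/b.\tag{10}$$

Let $\kappa(i)=1+\frac13\log\min\{i,N\}$. Since $\kappa\le e^{\kappa-1}$, we have $\kappa(i)^2e^{\kappa(i)}\le e\min\{i,N\}$. Let $j(i)$ be the constraint with the $i$th largest value of $\mathbb ER_j^2$. Lemma 6, applied to $S=\{j(1),\dots,j(i)\}$, gives $\mathbb ER_{j(i)}^2\le CNM/\kappa(i)$. Squaring (10) then yields

$$N\kappa(i)\le C\big(M\,\mathbb EY_{j(i)}^2+\kappa(N)\beta_{j(i)}\nu^2/b^2\big).$$

Multiply by $\nu_{j(i)}^2$, sum over $i$, and use (9). Because $\kappa(i)$ is nondecreasing and $\nu_i$ is nonincreasing, the rearrangement inequality gives

$$N\sum_i\kappa(i)\nu_i^2\le N\sum_i\kappa(i)\nu_{j(i)}^2\le C\big(MV+\kappa(N)\nu^2\big).$$

The left side is at least $N\nu^2$, so it absorbs the last term once $N$ is large. As $\kappa(i)\asymp\log(1+\min\{i,L\})$, part (a) follows.

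For a preassigned update, Lemma 6 permits $\kappa(N)$ in place of every $\kappa(i)$. This proves (b). $\square$

**Remark** In the hard instances, $\nabla_{\mathbf x}\mathcal L_\rho=-\rho\,\Pi_+(\mu)$. The lower bounds therefore apply, after scaling by $\rho$, to stochastic gradients of the AL subproblem. Letting $b\downarrow0$ shows that no unbiased gradient oracle for it has both uniformly bounded variance and uniformly bounded expected cost.

**Corollary 8 (Summable errors)** Fix $m$ and $\nu_1,\dots,\nu_m$, and let $M_k\to\infty$. There exist $(M_k,b_k)$-updates with worst-case mean-square errors $V_k$ satisfying $\sum_k(b_k+V_k)<\infty$ if and only if $\sum_k(\log M_k)/M_k<\infty$.

*Proof.* Only large $k$ matter. For $b_k=\nu/M_k$, Theorem 7 gives $V_k=\mathcal O((\log M_k)/M_k)$. Conversely, for each $k$ either $b_k\ge\nu M_k^{-3/4}$, or Theorem 7 with $b=\nu M_k^{-3/4}$ gives $V_k\ge c\nu^2(\log M_k)/M_k$. In both cases $b_k+V_k$ is at least a fixed multiple of $(\log M_k)/M_k$. $\square$

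### 3.3 Conic Constraints

Now let the constraint require $g(\mathbf x)$ to lie in the polar of a closed convex cone $\mathcal K$, as in Necoara et al. (2019). The projection $\Pi_{\mathcal K}$ then replaces $\Pi_+$ in (1). Define $V_{\mathcal K}(M,b)$ as before, with Assumption 1 replaced by independent sampling with $\mathbb E\|X-\mu\|^2\le\nu^2$.

The function $\mu^+$ has a single kink. We construct a cone whose projection has kinks at every scale.

For $\alpha=\sum_{\ell\ge1}d_\ell h_\ell$ with digits $d_\ell\in\{-1,0,1\}$, put $\theta(\alpha)=\sum_\ell|d_\ell|h_\ell$. If two digit sequences first differ at $\ell$, their values of $\alpha$ differ by at least $h_\ell/3$, while their values of $\theta$ differ by at most $4h_\ell/3$. Thus $\theta$ is well defined and $4$-Lipschitz. Extend it to a $4$-Lipschitz function on $\mathbb R$ and set

$$p(\alpha)=\alpha/2+\theta(\alpha)/16.$$

Then $p(0)=0$ and $p'\in[1/4,3/4]$ almost everywhere.

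**Lemma 9** There are $\alpha_0>0$ and a closed convex cone $\mathcal K\subset\mathbb R^3$ such that, for $|\alpha|\le\alpha_0$, the first coordinate of $\Pi_{\mathcal K}(\alpha,1,0)$ equals $p(\alpha)$.

*Proof.* Let $\psi(\alpha)=\frac14+\int_0^\alpha p$ and $y(\alpha)=(\alpha,1,0)$. Define

$$z=\Big(p,\ 2\psi-\alpha p,\ \sqrt{2\psi-p^2-(2\psi-\alpha p)^2}\Big),\qquad v=y-z.$$

We have $z(0)=(0,\frac12,\frac12)$, so $z$ is well defined and Lipschitz near $0$. By construction $\|z\|^2=\langle y,z\rangle=2\psi$, and hence $\langle v,z\rangle=0$. Differentiating gives $\langle z,z'\rangle=\langle y,z'\rangle=p$, and hence $\langle v,z'\rangle=0$ almost everywhere.

Since $p(\alpha)=\mathcal O(\alpha)$, the derivatives have the form

$$z'=(p',\mathcal O(\alpha),\mathcal O(\alpha)),\qquad v'=(1-p',\mathcal O(\alpha),\mathcal O(\alpha)).$$

For small $\alpha_0$, it follows that $\langle v'(t),z'(s)\rangle\ge\frac1{16}-\mathcal O(\alpha_0^2)\ge0$ for almost all $s,t\in[-\alpha_0,\alpha_0]$. Consequently, for $\alpha$ and $\tilde\alpha$ in this interval,

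$$\langle v(\alpha),z(\tilde\alpha)\rangle=\int_\alpha^{\tilde\alpha}\langle v(\alpha)-v(s),z'(s)\rangle\,ds=-\int_\alpha^{\tilde\alpha}\!\!\int_\alpha^s\langle v'(t),z'(s)\rangle\,dt\,ds\le0.$$

Let $\mathcal K$ be the closed convex cone generated by the points $z(\tilde\alpha)$ with $|\tilde\alpha|\le\alpha_0$. Then $z(\alpha)\in\mathcal K$, while $v(\alpha)$ lies in the polar of $\mathcal K$ and is orthogonal to $z(\alpha)$. These conditions characterize $z(\alpha)=\Pi_{\mathcal K}y(\alpha)$. $\square$

**Theorem 10 (Conic constraints)** There is an absolute constant $C_0$ such that, whenever $M,L\ge C_0$, every closed convex cone satisfies $V_{\mathcal K}(M,b)\le C\nu^2L^2/M$. In the same range, the cone of Lemma 9 satisfies $V_{\mathcal K}(M,b)\ge c\nu^2L^2/M$.

*Proof.* *Upper bound.* This is the standard multilevel estimator. Let $n=\lfloor M/3\rfloor$ and $N'=\lceil2L\rceil$. Let $P_\ell$ be the projection of an average of $4^\ell n$ samples, so that $\mathbb E\|P_\ell-\Pi_{\mathcal K}\mu\|^2\le4^{-\ell}\nu^2/n$. For $1\le\ell\le N'$, output $P_0+4^\ell N'(P_\ell-P_{\ell-1})$ with probability $4^{-\ell}/N'$. Otherwise output $P_0$. The expected cost is at most $3n$, the bias is at most $2^{-N'}\nu/\sqrt n\le b$, and the mean-square error is at most $CN'^2\nu^2/n$.

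*Lower bound.* By homogeneity we may take $\nu=1$. Let $X=(X_1,1,0)$, where $X_1$ is Gaussian with mean $\alpha$ and variance $1$. Draw $\alpha=\sum_{\ell\in\mathcal I}d_\ell h_\ell$, with independent digits equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. For large $M$, we have $|\alpha|\le4/(3\sqrt M)\le\alpha_0$. So $Y_1$ estimates $p(\alpha)$ with bias at most $b$, and $|p(\alpha)|\le1/\sqrt M$.

Put $u_\ell=2|d_\ell|-1$ and $r=\sum_{\ell\in\mathcal I}u_\ell/h_\ell$. Then $|r|\le2/b$. Independence and symmetry give $\mathbb E[r\alpha]=0$ and $\mathbb E[r\theta(\alpha)]=N/2$. Hence $\mathbb E[r\,p(\alpha)]=N/32$.

Conditioning on the other digits and applying (4) gives

$$\mathbb E[u_\ell\mid\mathcal F_T]=\mathbb E\big[\mathbf 1\{d_\ell=0\}(\Lambda_T^{1,h_\ell}-1)\mid\mathcal F_T\big].$$

Take $\kappa=1$ and $R=\mathbb E[r\mid\mathcal F_T]$. Lemma 5 bounds the part of $R$ with $t_\ell\ge T$. The second inequality in (5), with $|u_\ell|=1$, bounds the rest. Together they give $\mathbb ER^2\le CM$. An $(M,b)$-update with worst-case mean-square error $V$ therefore satisfies

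$$N/32-2\le\mathbb E[rY_1]=\mathbb E[RY_1]\le\big(CM(2V+2/M)\big)^{1/2}.$$

For large $N$, this gives $V\ge cN^2/M$. $\square$

## 4 CONCLUDING REMARKS

For inequality constraints with known variance bounds, we have determined up to absolute constants how far the bias of the sampled multiplier update can be reduced. The optimal price is below that of multilevel Monte Carlo and depends on the ordered variances. For general cones, multilevel Monte Carlo is optimal.

The results have three limitations. First, the output of (DMU) may have negative entries. The form (1) permits this, since $\mathcal L_\rho(\mathbf x,\cdot)$ is defined on all of $\mathbb R^m$. Second, the sample size is controlled only in expectation. Third, the lower bounds concern updates built from fresh samples. Other methods avoid the biased quantity or track it across iterations (Lan and Zhou 2020; Liu et al. 2026).

We leave open the optimal price for the semidefinite cone, and for inequality constraints when only the total variance is known.
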